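# On the price of not knowing the active set in obstacle problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a conjugate gradient method that starts afresh on every face can solve a box constrained quadratic problem almost as quickly as if the optimal active set were given. We consider positive definite Hessians with nonpositive off-diagonal entries, as in the obstacle problem, and start at the lower bound. A damped form of the truncated projection method of Dembo and Tulowitzki, with the damping varied along the ruler sequence, reduces the error by a factor $\epsilon$ in $\sqrt{\kappa_*}\log(1/\epsilon)$ minor iterations, up to logarithmic factors. Here $\kappa_*$ is a condition number for the variables that end above their lower bound. With lower bounds only, this is within logarithmic factors of the standard bound for conjugate gradients on the optimal face. In contrast, there are nondegenerate five point problems in $n$ variables on which their conjugate gradient projection method needs more than $n/64$ iterations to bring the $\ell_1$ error below one half of its initial value. The damped method needs $O(\sqrt n\log^4 n)$.

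## 1. Introduction

We consider the problem

$$(BQP)\qquad \text{minimize } Q(x)=\tfrac12x^THx+c^Tx\quad\text{subject to } l\le x\le u, \tag{1}$$

where $l$ is finite and $H$ is a **Stieltjes matrix**, that is, symmetric and positive definite with $H_{ij}\le0$ for $i\ne j$. The obstacle problem discretized by the five point formula is the standard example.

Dembo and Tulowitzki [5] measured their algorithms against an unusual benchmark: the number of conjugate gradient iterations needed when the optimal active set is supplied in advance. They found that not knowing this set typically costs a factor of two to four. Their tables suggest, however, that the factor grows with the grid. For their first obstacle, started at $x_0=l$, with $n=2601$, $5041$ and $10000$, the benchmark takes 52, 76 and 104 iterations. Their best method takes 79, 147 and 310. The first sequence grows like $\sqrt n$ and the second like $n$.

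The difficulty is that the free boundary advances by at most one layer of nodes per change of face (see [13] for mesh dependence in related methods), and every change discards the conjugate directions. If each face is solved accurately, about $\sqrt n$ faces cost about $\sqrt n$ iterations each. If each face receives only a few iterations, the method degenerates to relaxation. It is natural to ask whether any way of dividing the work among the faces avoids both losses.

In this paper we show that one does. Every second face receives a very short solve, every fourth a solve twice as long, every eighth a solve four times as long, and so on. The length is controlled by adding a multiple of the identity to $H$. No direction or momentum passes from one conjugate gradient run to the next, no lower bound on the spectrum is needed, and degeneracy is allowed. With lower bounds only, the total exceeds the standard bound for the benchmark by three logarithmic factors.

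Section 2 fixes the notation. Section 3 describes the framework and bounds its major iterations. Section 4 counts the minor iterations, first with lower bounds only and then with both bounds. Section 5 shows that two of the methods in [5] lose a full factor $\sqrt\kappa$ on obstacle problems, where $\kappa$ is the condition number of $H$. All statements concern exact arithmetic.

## 2. Notation and Definitions

We translate the problem so that $l=0$, and assume $0<u_i\le\infty$. Inequalities, maxima and minima of vectors and matrices are taken entrywise. We write $z^+=\max(z,0)$ and $z^-=z^+-z$. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. A number $L\ge\|H\|$ is assumed known; for the five point matrix $L=8$ will do.

The **residual** is $r(x)=-(Hx+c)$. For feasible $x$ put

$$F(x)=\{i\mid x_i>0\text{ or }r_i(x)>0\},\qquad q(x)=\min\{r(x)^+,\ L(u-x)\}.$$

Thus $F(x)$ consists of the variables whose lower bound is not binding. We call a feasible $x$ a **subsolution** if $r_i(x)\ge0$ whenever $x_i>0$. The point $0$ is a subsolution, and a subsolution is optimal if and only if $q(x)=0$.

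Let $x^*\neq0$ be the solution and $E(x)=Q(x)-Q(x^*)$. Define

$$F_*=\{i\mid x_i^*>0\},\qquad n_*=|F_*|,\qquad \mu_*=\lambda_{\min}(H_{F_*F_*}),\qquad \kappa_*=L/\mu_*.$$

If no upper bound is active at $x^*$, then $F_*$ is the set of free variables at the solution. The standard bound for the benchmark is then $O(\sqrt{\kappa_*}\log(2/\epsilon))$ iterations.

We use two properties of Stieltjes matrices. The first is immediate from the signs of the entries:

$$(z^+)^THz\ \ge\ (z^+)^THz^+. \tag{2}$$

The second follows from the Neumann series (see [2]). For every index set $S$ and every $\tau>0$,

$$0\ \le\ (I+\tau H_{SS})^{-1}\ \le\ \big[(I+\tau H)^{-1}\big]_{SS}. \tag{3}$$

Finally, $\nu(k)$ is the largest $j$ such that $2^j$ divides $k$. The sequence $0,1,0,2,0,1,0,3,\dots$ of its values is the **ruler sequence**.

## 3. Damped projection methods

### 3.1. Algorithmic Framework

**START** with $x_0=0$ and $k=1$.

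**WHILE** $q(x_{k-1})\ne0$ **DO**

1. (Choose the face and the damping.) Set $F_k=F(x_{k-1})$, $q_k=q(x_{k-1})$ and $\tau_k=4^{\nu(k)}/L$.

2. (Determine a step.) Find $d_k$, zero outside $F_k$, with $0\le d_k\le u-x_{k-1}$, such that $x_k=x_{k-1}+d_k$ and $v_k=d_k/\tau_k$ satisfy
$$r_i(x_k)\ge (v_k)_i\quad\text{for all } i\in F_k, \tag{4}$$
$$r_i(x_k)\le (v_k+w_k)_i\quad\text{for all } i\in F_k\text{ with }(x_k)_i<u_i, \tag{5}$$
for some vector $w_k\ge0$ with $\|w_k\|\le\|q_k\|/k^2$.

3. (Update.) Set $k\leftarrow k+1$.

**Remark 3.1:** Without upper bounds, the solution of $(H_{F_kF_k}+I/\tau_k)d=r_{F_k}(x_{k-1})$ satisfies (4) and (5) with $w_k=0$. This is the subproblem of the truncated projection method of [5] with a damping term added. The vector $w_k$ allows it to be solved inexactly.

**Remark 3.2:** The damped matrix has condition number at most $1+4^{\nu(k)}$. A solve at level $j=\nu(k)$ therefore costs at most about $2^j$ minor iterations, apart from a logarithm. Such a solve occurs once in $2^{j+1}$ major iterations, so all levels receive the same allowance of work.

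### 3.2. Convergence of damped projection methods

We first record the monotonicity of the method.

**Lemma 3.1:** *Every subsolution $x$ satisfies $x\le x^*$, $F(x)\subseteq F_*$ and*

$$\tfrac12\mu_*\|x^*-x\|^2\le E(x)\le r(x)^T(x^*-x),\qquad \|q(x)\|^2\le2LE(x). \tag{6}$$

*The iterates of the framework are subsolutions, and $F_k\subseteq F_{k+1}$. Moreover, for $s<t$ and $y=x_t-x_s$,*

$$Q(x_s)-Q(x_t)\ge\tfrac12y^THy,\qquad Q(x_s)-Q(x_t)\ge\sum_{i=s+1}^t\|d_i\|^2/\tau_i. \tag{7}$$

**Proof:** Let $z=(x-x^*)^+$. Where $z_i>0$ we have $x_i>0$ and $x_i^*<u_i$, so that $r_i(x)\ge0\ge r_i(x^*)$. By (2),

$$z^THz\le z^TH(x-x^*)=z^T(r(x^*)-r(x))\le0,$$

and hence $x\le x^*$. If $x_i^*=0$, then $x_i=0$ and $r_i(x)\le r_i(x^*)\le0$. Thus $F(x)\subseteq F_*$.

The first two inequalities in (6) follow from optimality and convexity, since $x^*-x$ is supported in $F_*$. The third holds because the step $q(x)/L$ is feasible and decreases $Q$ by at least $\|q(x)\|^2/(2L)$.

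The point $x_k$ is supported in $F_k$, so it is a subsolution by (4). If $i\in F_k$ and $(x_k)_i=0$, then $(d_k)_i=0$ and $r_i(x_k)\ge r_i(x_{k-1})>0$. Hence $F_k\subseteq F_{k+1}$.

Finally,

$$Q(x_s)-Q(x_t)=\tfrac12y^THy+r(x_t)^Ty,$$

and the last term is nonnegative by (4). For a single step it is at least $\|d_t\|^2/\tau_t$. This gives (7). q.e.d.

If every face were solved exactly, the projected gradients would have disjoint supports and would be orthogonal. Damping destroys this property, because it leaves a residual $v_k$ on the old face. The next lemma bounds that residual by an inherited part and a new part. The new parts belonging to one level will turn out to be orthogonal in a suitable inner product.

**Lemma 3.2:** *Let $\nu(t)=j$ and $s=t-2^j\ge1$. Put $\tau=4^j/L$, $B=H+I/\tau$ and $y=x_t-x_s$. Let $S$ be either $F_s$ or the empty set, and define $z$ by*

$$z_i=y_i\ \ (i\notin S),\qquad (Bz)_i=0\ \ (i\in S).$$

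*Then $z\ge0$, $z$ is supported in $F_t$, and*

$$z^TBz\le4\,[Q(x_s)-Q(x_t)]. \tag{8}$$

*If $S$ is empty, then $v_t\le z/\tau$. If $S=F_s$, then*

$$v_t\le G_jv_s+\frac2\tau z+e,\qquad\text{where } G_j=\prod_{i=1}^{2^j}(I+\tau_iH)^{-1}, \tag{9}$$

*for a vector $e\ge0$ with $\|e\|\le\sum_{i=s}^{t-1}\|w_i\|$.*

**Proof:** Since $2^{j+1}$ divides $s$, we have $\tau_{s+i}=\tau_i$ for $1\le i\le2^j$. For each $a<j$, exactly $2^{j-1-a}$ indices strictly between $s$ and $t$ have level $a$. Therefore

$$\sum_{s<i<t}\tau_i=\frac1L\sum_{a<j}2^{j-1-a}4^a<\frac\tau2. \tag{10}$$

Let $C=-H_{SS^c}\ge0$. Then $z_S=\tau(I+\tau H_{SS})^{-1}Cy_{S^c}\ge0$, and $z$ is supported in $F_t$. Among all vectors that agree with $y$ outside $S$, the vector $z$ minimizes $z^TBz$. By the Cauchy–Schwarz inequality, (10) and (7),

$$\|y\|^2\le\tfrac32\tau\,[Q(x_s)-Q(x_t)].$$

Using (7) again gives $z^TBz\le y^TBy\le(2+\frac32)[Q(x_s)-Q(x_t)]$, which proves (8).

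Outside $S$ we have $v_t=d_t/\tau\le y/\tau=z/\tau$. It remains to bound $v_t$ on $S=F_s$. For $s<i\le t$ we claim that

$$(v_i+\tau_iHv_i)_S\le(v_{i-1}+w_{i-1})_S. \tag{11}$$

In a component where $v_i$ vanishes, the left side is nonpositive. In a component where $v_i$ is positive, $x_{i-1}$ is below its upper bound. There (4) and (5) give

$$v_i\le r(x_i)=r(x_{i-1})-\tau_iHv_i\le v_{i-1}+w_{i-1}-\tau_iHv_i.$$

This proves (11).

Write $R_i=(I+\tau_iH_{SS})^{-1}$. These matrices commute, are nonnegative and have norm at most one. Inequality (11) yields

$$(v_i)_S\le R_i\big[(v_{i-1}+w_{i-1})_S+C(d_i)_{S^c}\big],$$

and by induction

$$(v_t)_S\le R_t\cdots R_{s+1}(v_s)_S+\sum_{i=s+1}^tR_t\cdots R_i(w_{i-1})_S+\sum_{i=s+1}^tR_t\cdots R_iC(d_i)_{S^c}.$$

By (3) the first term is at most $(G_jv_s)_S$. We take the second term, extended by zero, as $e$. For the third, the resolvent identity gives, for $s<i<t$,

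$$R_iR_t=\frac{\tau R_t-\tau_iR_i}{\tau-\tau_i}\le\frac{R_t}{1-\tau_i/\tau}.$$

By (10) the product of all the factors $1-\tau_i/\tau$ exceeds $\frac12$. Hence $R_t\cdots R_i\le2R_t$, and the third term is at most $2R_tCy_{S^c}=2z_S/\tau$. q.e.d.

**Proposition 3.1:** *Let $N=2^J$ with $J\ge1$, and let $k_0$ be a positive multiple of $N$. Any algorithm conforming to the framework either stops at $x^*$ by iteration $k_0+N$ or satisfies*

$$E(x_{k_0+N})\le\frac{12(2J+1)\sqrt{\kappa_*}}{N}\,E(x_{k_0}). \tag{12}$$

*Consequently, for $0<\epsilon<1$, it reaches $E(x_k)\le\epsilon E(x_0)$ within*

$$K=O\big(\sqrt{\kappa_*}\,\log(2\kappa_*)\,\log(2/\epsilon)\big) \tag{13}$$

*major iterations. The implied constant is absolute.*

**Proof:** Write $\bar E=E(x_{k_0})$. All sums below run over indices strictly between $k_0$ and $k_0+N$. Define

$$a_j=\Big\|\sum_{\nu(t)\ge j}v_t\Big\|,\qquad \omega=\sum_t\|w_t\|.$$

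Then $a_J=0$. Since $k_0\ge N$, the bound on $w_t$ and (6) give $\omega\le\sqrt{2L\bar E}/N$.

Fix $j<J$ and apply Lemma 3.2 to every $t$ with $\nu(t)=j$. Take $S$ empty for the first such $t$, for which $s=k_0$, and $S=F_s$ for the others. Call the resulting vectors $z_t$.

If $t<t'$ are two such indices, then $z_t$ is supported in $F_t\subseteq F_{t'-2^j}$, where $Bz_{t'}$ vanishes. Thus the $z_t$ are $B$-orthogonal. The intervals $(s,t]$ are disjoint, so (8) gives

$$\frac1\tau\Big\|\sum z_t\Big\|^2\le\Big(\sum z_t\Big)^TB\Big(\sum z_t\Big)=\sum z_t^TBz_t\le4\bar E.$$

Now add the bounds on the $v_t$ from Lemma 3.2. The indices $s>k_0$ that occur are distinct and have $\nu(s)>j$. The matrix $G_j$ is the same for all of them and has norm at most one. As all the vectors are nonnegative,

$$\Big\|\sum_{\nu(t)=j}v_t\Big\|\le a_{j+1}+4\cdot2^{-j}\sqrt{L\bar E}+\omega.$$

Therefore $a_j\le2a_{j+1}+4\cdot2^{-j}\sqrt{L\bar E}+\omega$. Multiplying by $2^j$ and summing over $j$, we obtain

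$$a_0\le4J\sqrt{L\bar E}+(N-1)\omega. \tag{14}$$

Next let $t$ be odd, so that $\tau_t=1/L$. The matrix $P=I-H/L$ is entrywise nonnegative and has norm at most one. For $i\notin F_t$ we have $r_i(x_{t-1})\le0$ and $(v_t)_i=0$, whence $r_i(x_t)\le(Pv_t)_i$. Together with (5), this shows that

$$r(x_t)\le(I+P)v_t+w_t$$

in every component where $x_t$ is below its upper bound. In the remaining components $x^*-x_t$ vanishes. Since $0\le x^*-x_t\le x^*-x_{k_0}$, it follows from (6) that

$$E(x_{k_0+N})\le E(x_t)\le\big[(I+P)v_t+w_t\big]^T(x^*-x_{k_0}).$$

Summing over the $N/2$ odd indices, and using (6) and (14),

$$\frac N2E(x_{k_0+N})\le(2a_0+\omega)\sqrt{2\bar E/\mu_*}\le(8J+4)\sqrt{2\kappa_*}\,\bar E.$$

This proves (12), because $8\sqrt2<12$.

Finally, choose the least $J\geq1$ with $2^J\ge24(2J+1)\sqrt{\kappa_*}$. Then $N=O(\sqrt{\kappa_*}\log2\kappa_*)$, and each group of $N$ iterations after the first halves the error. This gives (13). q.e.d.

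### 3.3. Relationship to existing algorithms

Conjugate gradients on faces go back to Polyak [14], and were combined with projections in [5] and by Moré and Toraldo [10]. For the method of Dostál and Schöberl [6], which allows any positive definite $H$, the proved bound is $O(\kappa\log(1/\epsilon))$. Gradient projection with silver step sizes uses no momentum and needs $O(\kappa^{0.787}\log(1/\epsilon))$ iterations (Bok and Altschuler [3]). Those step sizes, due to Altschuler and Parrilo [1], also follow the ruler pattern.

Methods with momentum attain $O(\sqrt\kappa\log(1/\epsilon))$ for any positive definite $H$ [12], and multigrid methods [8] are much faster when a hierarchy of grids is available. What is new here is the exponent $\frac12$, up to logarithms and in terms of $\kappa_*$, for a method built from restarted solves on faces.

Growing the face monotonically from $l$ is Chandrasekaran's idea [4], and the damping is that of the proximal point method [15]. The final summation in Proposition 3.1 follows Nemirovski's argument for subspace methods, presented in [11], which requires exactly orthogonal gradients. Lemma 3.2 and the recursion for $a_j$ replace that requirement.

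The closest bound we know for Stieltjes problems with lower bounds is that of Martínez-Rubio, Wirth and Pokutta [9]. Their iterates, like ours, are supported in $F_*$, and they too lower an inexact solution slightly to keep them there. They make up to $n_*$ accelerated solves, for a total of order $n_*\sqrt\kappa$ products up to logarithms. Proposition 4.1 removes the factor $n_*$. This is the kind of local accelerated bound requested for regularized PageRank in [7], although we claim no priority for that application.

## 4. Truncated solution of the subproblems

Fix a major iteration $k$. Write $F=F_k$, $\tau=\tau_k$ and $q=q_k$, and regard all vectors as restricted to $F$. Put

$$r=r(x_{k-1}),\qquad \bar u=u-x_{k-1},\qquad B=H_{FF}+I/\tau,\qquad \delta=\frac{\|q\|}{6k^4\sqrt{|F|}}.$$

Note that $r\ge0$ and $1\le L\tau\le k^2$. Because $F\subseteq F_*$, the condition number of $B$ is at most

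$$\chi_k=\min\{1+4^{\nu(k)},\ \kappa_*\}.$$

At most $K/2^j$ of the indices $k\le K$ have level $j$. Hence

$$\sum_{k\le K}\sqrt{\chi_k}\le K\sum_{j\ge0}\min\{2,\ 2^{-j}\sqrt{\kappa_*}\}=O(K\log2\kapp_*). \tag{15}$$

The following lemma gives a computable stopping test.

**Lemma 4.1:** *Suppose that $p\le\bar u$, and that $\theta=r-Bp$ satisfies*

$$\theta\ge0,\qquad \theta_i\le2\delta\ \text{ whenever }p_i<\bar u_i. \tag{16}$$

*Then $\|p^-\|\le2\tau\delta\sqrt{|F|}$, and $d_k=p^+$ meets the requirements of Step 2.*

**Proof:** If $p_i<0$, then $(Bp)_i=r_i-\theta_i\ge-2\delta$. Applying (2) to $B$ and $-p$ gives

$$\|p^-\|^2/\tau\le(p^-)^TBp^-\le-(p^-)^TBp\le2\delta\sqrt{|F|}\,\|p^-\|,$$

which is the first assertion.

Clearly $0\le d_k\le\bar u$. On $F$ we have $r(x_k)-v_k=\theta-Bp^-$. If $p_i>0$, then $(Bp^-)_i\le0$, and (4) holds. If $p_i\le0$, then $(d_k)_i=0$ and $r_i(x_k)\ge r_i\ge0$, so (4) holds again.

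Condition (5) holds with $w_k=2\delta\mathbf 1+|Bp^-|$, the absolute value being taken entrywise. Moreover,

$$\|w_k\|\le2\delta\sqrt{|F|}\,(2+L\tau)\le\|q\|/k^2.\qquad\text{q.e.d.}$$

### 4.1. Lower bounds only

When $u=\infty$, we carry out Step 2 as follows. Apply conjugate gradients, starting from zero, to

$$Bp=r-\delta\mathbf 1.$$

Stop when the norm of the residual is at most $\delta$, and set $d_k=p^+$. We call the resulting algorithm the **damped truncated projection method (DTP)**. It uses no line search.

**Proposition 4.1:** *Let $H$ be a Stieltjes matrix, $u=\infty$ and $0<\epsilon<1$. Let $K$ be the bound in (13). Then DTP reaches $E(x_k)\le\epsilon E(x_0)$ after at most*

$$O\big(\sqrt{\kappa_*}\,\log(2/\epsilon)\,\log^2(2\kappa_*)\,\log(2n_*K)\big) \tag{17}$$

*matrix-vector products. Each product involves only columns of $H$ indexed by $F_*$.*

**Proof:** The stopping rule implies $0\le\theta\le2\delta\mathbf 1$. By Lemma 4.1, DTP conforms to the framework.

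After $i$ conjugate gradient steps, the residual is at most $2\sqrt{\chi_k}\exp(-2i/\sqrt{\chi_k})$ times its initial norm [16]. That norm is at most $(6k^4+1)\sqrt{n_*}\,\delta$. Since $\chi_k\le2k^2$, major iteration $k$ needs $O(\sqrt{\chi_k}\log(2kn_*))$ products, including the one that updates $r$. Now use (13) and (15). The last statement follows from $F_k\subseteq F_*$. q.e.d.

Since $x_k\le x^*$, the proposition also covers problems with redundant upper bounds, such as the first series of test problems in [5].

### 4.2. Lower and upper bounds

With upper bounds, the subproblem is itself a problem with one obstacle, and DTP can be used to solve it. Let $\hat p$ minimize

$$\tfrac12p^TBp-(r-\delta\mathbf 1)^Tp\quad\text{subject to } p\le\bar u. \tag{18}$$

Put $\tilde u=\min\{\bar u,\ 2\tau\|q\|\mathbf 1\}$. We apply DTP to the objective of (18) in the variable $\xi=\tilde u-p\ge0$, with the bound $L+1/\tau$ on its Hessian. We stop as soon as (16) holds, and set $d_k=p^+$.

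**Proposition 4.2:** *For a Stieltjes matrix $H$ and arbitrary upper bounds, this algorithm reaches $E(x_k)\le\epsilon E(x_0)$ within the number of products in (17), with the last logarithm raised to the fourth power.*

**Proof:** We first show that $\hat p\le\tilde u$. Let $\zeta=(\hat p-q/L)^+$. Where $\zeta_i>0$ we have $q_i<L\bar u_i$, and therefore $q_i=r_i\ge(B\hat p)_i$. By (2), and because $\|B\|\le2L$,

$$\|\zeta\|^2/\tau\le\zeta^TB(\hat p-q/L)\le\zeta^T(I-B/L)q\le\|\zeta\|\,\|q\|.$$

Hence $\hat p\le2\tau\|q\|\mathbf 1$. The inner problem thus has the solution $\xi^*=\tilde u-\hat p$. By Lemma 3.1, its iterates satisfy $\hat p\le p\le\bar u$.

Let $\lambda\ge0$ be the multiplier in (18). Then $\theta=\delta\mathbf 1+\lambda-B(p-\hat p)$, and $\lambda_i=0$ whenever $p_i<\bar u_i$. So (16) holds as soon as $\|B(p-\hat p)\|\le\delta$.

In particular Lemma 4.1 applies to $\hat p$, and gives

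$$\|\xi^*\|\le\|\tilde u\|+\|\hat p^-\|\le3\tau\|q\|\sqrt{|F|}.$$

The inner objective error is initially $\frac12\xi^{*T}B\xi^*\le L\|\xi^*\|^2$. At any inner iterate it is at least $\|B(p-\hat p)\|^2/(4L)$. It is therefore enough to reduce this error by the factor $(36k^6n_*)^{-2}$.

By Proposition 4.1, with $\chi_k\le2k^2$ in place of $\kappa_*$, this takes $O(\sqrt{\chi_k}\log^4(2kn_*))$ products. The result follows from (13) and (15). q.e.d.

**Remark 4.1:** Here $F_*$ includes the variables that end at their upper bound. Thus $\kappa_*$ may exceed the condition number on the optimal face, though it never exceeds $L/\lambda_{\min}(H)$.

## 5. The obstacle problem

We now show that the two extreme forcing sequences considered in [5] do not achieve such bounds. Throughout this section $l=x_0=0$ and $u=\infty$.

### 5.1. Relaxing constraints at every iteration

The conjugate gradient projection method (CGP) of [5] uses the direction $p_k=-g^P(x_k)+\beta_kp_{k-1}$, where $g^P$ is the projected gradient. It sets $\beta_k=0$ initially, and also whenever the binding set at $x_k$ differs from the active set at $x_{k-1}$. Its line search first tries the exact minimizer along $p_k$, which is accepted whenever it is feasible.

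**Proposition 5.1:** *Let $H$ be the five point matrix on an $m\times m$ grid, where $m$ is a multiple of 8, and let $n=m^2$. There is a nondegenerate problem with Hessian $H$ on which CGP satisfies*

$$\|x_k-x^*\|_1\ge\tfrac12\|x_0-x^*\|_1\qquad\text{for all }k\le n/64.$$

**Proof:** Write $m=4\rho$, $M=8\rho^2$ and $T=\rho^2/4=n/64$. Let $o=(2\rho,2\rho)$ and $c=f-Me_o$, where $e_o$ is the unit vector at $o$. We start with $f=\mathbf 1$ and lower at most $T$ of its entries, keeping them positive.

Any subsolution $x$ has $\mathbf 1^THx\ge0$, and $r(x)\ge-f$ off its support. Summing the residuals therefore gives

$$\|r(x)^+\|_1+\sum_{x_i>0}f_i\le M. \tag{19}$$

In particular, its support has at most $M+T<n$ nodes.

Color the grid like a chessboard, with colors counted modulo 2 and $o$ of color 0. Consider the iteration

$$x_{k+1}=x_k+r(x_k)^+/4. \tag{20}$$

By induction, $x_k$ is a subsolution and $r(x_k)^+$ is supported on color $k$. The support $S_k$ of $x_k$ is connected, because a node other than $o$ can move only after a neighbor has moved. Say that a node is **released** at step $k$ if it belongs to $S_{k+1}\setminus S_k$. The node $o$ is released at step 0.

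We define $f$ as the iteration proceeds. Suppose that no node would be released at step $k$, where $1\le k\le T$, but that some node $i\notin S_k$ has a neighbor that moved at step $k-1$. Choose one such $i$. Lower $f_i$ to a value strictly between the sums of its neighbors' values at $x_{k-1}$ and at $x_k$. This releases $i$ and changes no earlier iterate.

In particular, a node is released at step 1. So for $k\ge2$, every node of $S_k$ has a neighbor in $S_k$. It follows by induction that every node of $S_{k+1}$ of color $k$ moves at step $k$. Indeed, such a node is either just released or has a neighbor that moved at step $k-1$.

Now suppose that no node is released at a step $k<T$. Then no node outside $S_k$ is adjacent to a node of $S_k$ of color $k-1$. Since $S_{k+1}=S_k$ is a nonempty proper subset of the grid, some outside node is adjacent to a node of $S_k$ of color $k$. That node moves at step $k$, so there is a release at step $k+1$.

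Hence, for each $1\le k\le T$, a node is released at step $k-1$ or at step $k$. This node is active at $x_{k-1}$ and not binding at $x_k$. CGP therefore takes $\beta_k=0$ and $p_k=r(x_k)^+$. Nodes of one color are not adjacent, so its exact step is $\frac14$. Thus CGP coincides with (20), and (19) gives

$$\|x_k\|_1\le TM/4=\rho^4/2\qquad(k\le T).$$

On the other hand, let $\phi_i=\frac14(\rho^2-|i-o|^2)^+$, where $|\cdot|$ is Euclidean distance in the grid. Then $H\phi\le\mathbf 1$, and $\phi$ has at most $4\rho^2$ nonzero entries. Since $Hx^*\ge Me_o-\mathbf 1$,

$$\|x^*\|_1\ge\phi^THx^*\ge\frac{\rho^2}4(M-4\rho^2)=\rho^4. \tag{21}$$

This proves the inequality.

Finally, increase $f_i$ slightly at every node where $x^*$ is degenerate. By Lemma 3.1 these nodes are binding at all the iterates considered. Neither these iterates nor $x^*$ change, and the problem becomes nondegenerate. q.e.d.

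For these problems $\kappa_*=O(n)$. Reducing $E$ by a factor $1/(8n\kappa_*)$ brings the $\ell_1$ error below half its initial value. The benchmark does so in $O(\sqrt n\log n)$ iterations, and DTP in $O(\sqrt n\log^4n)$.

### 5.2. Exact subspace minimization

With forcing sequence zero, the truncated projection method (TP) of [5] runs conjugate gradients to termination on the variables in $F(x)$. It accepts the full step whenever that step is feasible. The following elementary example shows the cost.

**Proposition 5.2:** *Let $H=\operatorname{tridiag}(-1,2,-1)$ have order $2m$, and let $c=\mathbf 1-\frac12(m+1)^2e_1$. TP with exact subspace minimization takes $m(m+1)/2$ minor iterations. The benchmark takes at most $m$.*

**Proof:** For $j\le m$, the minimizer over the first $j$ variables is

$$x_i=\tfrac12(j+1-i)\Big(\frac{(m+1)^2}{j+1}-i\Big)>0,\qquad1\le i\le j.$$

At this point $r_{j+1}=x_j-1$, which is positive for $j<m$ and equals $-\frac12$ for $j=m$. All later residuals equal $-1$. So each major iteration releases exactly one variable, and $F_*=\{1,\dots,m\}$.

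The $j$th subproblem has an irreducible tridiagonal matrix of order $j$ and a right side proportional to $e_j$. Conjugate gradients therefore take exactly $j$ steps on it. q.e.d.

## Conclusions

On obstacle problems, CGP and exact subspace minimization can both cost a factor of order $\sqrt\kappa$ more than the benchmark of [5], up to a logarithm. Restarting on each face does not itself force this loss. For Stieltjes problems with lower bounds, damping along the ruler sequence brings the total within logarithmic factors of the standard conjugate gradient bound on the optimal face.

The comparison is with that bound, and conjugate gradients may do better on a particular spectrum. Our constants are large, and we report no numerical experiments. The proof uses the signs of the entries of $H$ throughout, and it relies on damping to keep the steps monotone. We do not know whether undamped conjugate gradients, simply stopped after about $2^{\nu(k)}$ steps, satisfy a similar bound, or how many of the logarithms in (17) are necessary.
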